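\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\col}{\operatorname{col}}

\title{A Short Proof of the Lower Bound on the Number of Colors\\
for Probing with a Displacement Along One Lattice Axis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probing lowers the variance of a stochastic trace estimator at the price of one
linear solve for each color of a graph coloring. For traces displaced by $p$
steps along one axis of a lattice, Switzer, Stathopoulos, Romero, Laeuchli, and
Orginos \cite{SSRLO} color a graph whose neighborhoods are unions of two $L_1$
balls of radius $k$. Their main theoretical result gives the number of colors
needed on the infinite lattice $\Z^d$ when $p\ge k$, and a lower bound when $p<k$.

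We give a short, self-contained proof of this result in every dimension. For
$p<k$, one clique and one use of the triangle inequality cover both parities of
$k+p$. This replaces a three-part construction and its six-case verification.
For $p\ge k$, one counting argument covers both $p=k$ and $p>k$. We also obtain
a closed form for the bound and recover the original cliques.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When a sparse matrix $A$ is too large to factor, the trace of $A^{-1}$ is usually
estimated by averaging $z^TA^{-1}z$ over random vectors $z$ \cite{Hutchinson}.
The error comes from the off-diagonal entries of $A^{-1}$. Probing
\cite{TangSaad} suppresses the largest of them by coloring the graph of $A$ so
that nearby nodes differ in color, and then using one vector for each color.
Every vector costs a linear solve, so a lower bound on the number of colors
limits how cheap the method can be. Colorings of regular lattices for this
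purpose are developed in \cite{HP,FSS,Papace}.

Some observables in lattice quantum chromodynamics call for the trace of
$PA^{-1}$, where $P$ translates the lattice by $p$ steps along one axis. Switzer
et al.\ \cite{SSRLO} adapted distance-$k$ probing to this problem and bounded the
number of colors from below. The bound is their equation (13), which collects
their Theorems 3.2--3.5. They treat four regimes separately: $p=k$, $p>k$, and
$p<k$ with $k+p$ even or odd. Most of the work goes into the last. There they
attach two hyper-surfaces to a central set and check the six types of pairs that
result. We know of no later proof of this bound.

In this paper we show that the hyper-surfaces are unnecessary. The central set
together with one unit translate of itself is a clique of the required size, and
both facts can be read off directly. The two regimes with $p\ge k$ also merge
into one. The proofs rely on no outside results.

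Section~\ref{sec:background} fixes notation and describes the earlier ideas that
we use. Section~\ref{sec:bound} states the results, and
Section~\ref{sec:compare} compares them with \cite{SSRLO}.
Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~A, and the
first two of them establish the whole bound.

\section{Background}
\label{sec:background}

Throughout, $d\ge1$, and $p,k\ge0$ are integers that are not both zero. (If both
are zero, there are no edges and one color suffices.) We write $e_1,\ldots,e_d$
for the coordinate vectors and $x'=[x_2,\ldots,x_d]$ for the part of $x$
transverse to the displacement. Numbered items of \cite{SSRLO} refer to its
arXiv version.

\subsection{Probing with Displacements}

Following \cite{SSRLO}, let
\[
 N(x,p,k)=\{y\in\Z^d:\ \|y-x-pe_1\|_1\le k\ \text{ or }\ \|y-x+pe_1\|_1\le k\}.
\]
Distinct nodes $x,y\in\Z^d$ are \emph{neighbors} if $y\in N(x,p,k)$. A coloring
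must give neighbors different colors, and $\col(\Z^d,p,k)$ is the least number
of colors that allows this. A \emph{clique} is a set of pairwise neighbors, and
its size is a lower bound on $\col(\Z^d,p,k)$. These lower bounds also hold on
any torus whose sides all exceed $k+p$, since a coloring of such a torus extends
periodically to a coloring of $\Z^d$.

\subsection{Balls and Double Balls}

For $p=0$ a clique is a set of $L_1$ diameter at most $k$, known in coding theory
as an anticode. The standard examples are a ball when $k$ is even, and the union
of two balls with adjacent centers when $k$ is odd. The second ball adds as many
nodes as a ball in one dimension fewer; see \cite[Section IV.C]{EVY} and
\cite[equation (9)]{SSRLO}. Our clique carries this doubling over to $p>0$.

The number of nodes in a ball of integer radius $\beta$ in $\Z^d$ is \cite{GW}
\begin{equation}
 L_d(\beta)=\sum_{j=0}^{d}2^j\binom dj\binom\beta j .
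 \label{eq:ball}
\end{equation}
To see this, choose the $j$ nonzero coordinates, their signs, and the partial
sums of their absolute values, which form a $j$-element subset of
$\{1,\ldots,\beta\}$.

\subsection{Distance Graphs}

Colorings of the line with a set of forbidden distances were introduced by
Eggleton, Erd\H{o}s, and Skilton \cite{EES}; see also \cite{CHZ} and the survey
\cite{Liu}. When the forbidden distances form an interval $[a,b]$, the answer
$\lceil(a+b)/a\rceil$ is known in that literature. Coloring by blocks and
bounding the density of a color class are standard tools there. We use both for
$p\ge k$, giving the argument in full but claiming no novelty for it.

\section{Lower Bound on the Number of Colors}
\label{sec:bound}

For two nodes $x,y$, put
\[
 t=|x_1-y_1|,\qquad r=\|x'-y'\|_1 .
\]
The distance from $y$ to the nearer of $x\pm pe_1$ is $|t-p|+r$. Hence
$y\in N(x,p,k)$ if and only if
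\begin{equation}
 r+t\le k+p\qquad\text{and}\qquad r-t\le k-p .
 \label{eq:test}
\end{equation}
This is the only property of the neighborhoods that we need.

\subsection{Large Displacements}

When $p\ge k$, the second inequality forces neighbors to differ in their first
coordinate. As observed in \cite{SSRLO}, the problem is then one-dimensional.

\begin{theorem}
\label{thm:large}
Let $p\ge k$, and set $a=\max(p-k,1)$ and $b=p+k$. Then
$\col(\Z^d,p,k)=\lceil(a+b)/a\rceil$.
\end{theorem}

\subsection{Small Displacements}

When $p<k$, write
\[
 k+p=2\alpha+\varepsilon,\qquad k-p=2\beta+\varepsilon,\qquad
 \varepsilon\in\{0,1\},
\]
with integers $\alpha,\beta$, so that $\alpha=\beta+p$. The central set of
\cite{SSRLO}, denoted there by $C(d,\alpha,\beta)$, is
\[
 C_d=\{x\in\Z^d:\ \|x\|_1\le\alpha\ \text{ and }\ \|x'\|_1\le\beta\}.
\]
We take $C_0$ to be a single point. Two nodes of $C_d$ have $r+t\le2\alpha$ and
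$r\le2\beta$. This leaves a slack of $\varepsilon$ in both inequalities of
\eqref{eq:test}, which we spend on a translation.

\begin{theorem}
\label{thm:small}
Let $p<k$. Then $C_d\cup(C_d+\varepsilon e_d)$ is a clique with
$|C_d|+\varepsilon|C_{d-1}|$ nodes.
\end{theorem}

Theorems~\ref{thm:large} and \ref{thm:small} together give the result of
\cite{SSRLO}:
\begin{equation}
 \col(\Z^d,p,k)\
 \begin{cases}
  =2k+1 & \text{if } p=k,\\[2pt]
  =\left\lceil\frac{2p}{p-k}\right\rceil & \text{if } p>k,\\[2pt]
  \ge|C_d| & \text{if } p<k \text{ and } k+p \text{ is even},\\[2pt]
  \ge|C_d|+|C_{d-1}| & \text{if } p<k \text{ and } k+p \text{ is odd}.
 \end{cases}
 \label{eq:main}
\end{equation}

In \cite{SSRLO} this formula is typeset with an equals sign, but it is announced
and used as a lower bound. Equality does fail in general for $p<k$. For $d=3$,
$p=0$, $k=4$ the bound is $25$. With $25$ colors, every ball of radius $2$ would
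contain each color exactly once, so the balls of radius $2$ centered on one
color class would tile $\Z^3$. No such tiling exists \cite{GW}.

\subsection{Clique Sizes and the Original Construction}

The next two statements are not needed for \eqref{eq:main}. The first evaluates
the bound in any dimension without recursion.

\begin{theorem}
\label{thm:size}
Let $p<k$ and $d\ge1$. Then $|C_d|=L_d(\beta)+2p\,L_{d-1}(\beta)$, with $L_d$ as
in \eqref{eq:ball}.
\end{theorem}

The second recovers the particular clique of \cite[Theorem 3.5]{SSRLO}. That set
lies in a ball and in a cylinder with half-integer centers, so it too can be
verified without comparing its parts in pairs.

\begin{theorem}
\label{thm:original}
Let $d\ge2$ and $p<k$, with $k+p$ odd. Define
\begin{align*}
 S&=\{x\in\Z^d:\ x_1\ge p+1,\ \|x\|_1=\alpha+1\},\\
 T&=\{x\in\Z^d:\ 1-p\le x_1\le p,\ x_2\ge1,\ \|x'\|_1=\beta+1\}.
\end{align*}
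Then $C_d\cup S\cup T$ is a clique with $|C_d|+|C_{d-1}|$ nodes.
\end{theorem}

The set $S$ is that of \cite{SSRLO} with redundant conditions removed. Their $T$
has the further condition $x_2<\beta+1$. This appears to be a misprint for
$x_2\le\beta+1$, since it leaves the clique $2p$ nodes short of its stated size.
The printed set is a subset of ours, so it is a clique under either reading.

\section{Comparison with the Original Proof}
\label{sec:compare}

For $p<k$ and $k+p$ even, our clique is that of \cite[Theorem 3.4]{SSRLO}, and
the two inequalities in \eqref{eq:test} correspond to the two cases of their
proof. The main saving is for $k+p$ odd. Of the six types of pairs in
\cite{SSRLO}, three are reduced to the even theorem. The other three need
separate estimates, two of them with sub-cases, and the size of the clique is
stated without proof. In Theorem~\ref{thm:small} the odd case only adds
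$\varepsilon$ to two inequalities, and the count is one extra node per lattice
line.

For $p>k$, the proof in \cite{SSRLO} colors $2p$ consecutive nodes block by block
and argues that this assignment cannot reuse a color. Our count applies to an
arbitrary coloring, and it includes $p=k$. Cliques alone cannot settle this
range. The first coordinates in a clique are at least $p-k$ apart and span at
most $p+k$, so a clique has at most $\lfloor 2p/(p-k)\rfloor$ nodes.

As a check, Table~\ref{tab:values} evaluates \eqref{eq:main} by
Theorem~\ref{thm:size} for several four-dimensional cases. The values agree with
the lower bounds tabulated in \cite{SSRLO}.

\begin{table}[htb]
\centering
\begin{tabular}{|c||c|c|c|c|c|}
\hline
$(p,k)$ & $\beta$ & $\varepsilon$ & $|C_4|$ & $\varepsilon|C_3|$ & Lower bound\\
\hline\hline
$(1,4)$  & 1 & 1 & 23  & 17 & 40\\ \hline
$(1,7)$  & 3 & 0 & 255 & 0  & 255\\ \hline
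$(2,7)$  & 2 & 1 & 141 & 77 & 218\\ \hline
$(7,10)$ & 1 & 1 & 107 & 77 & 184\\ \hline
$(8,10)$ & 1 & 0 & 121 & 0  & 121\\ \hline
\end{tabular}
\caption{The bound \eqref{eq:main} for $d=4$.}
\label{tab:values}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

For a displacement along one axis, the bound of Switzer et al.\ follows from
writing adjacency as the two inequalities \eqref{eq:test}. For $p\ge k$ they
reduce the problem to an interval of forbidden distances. For $p<k$ they show
that the doubling used for ordinary $L_1$ balls still produces a clique.

We have not determined the exact number of colors for $p<k$. Already for $p=0$
that question includes the existence of tilings by $L_1$ balls. It would also be
useful to have an equally simple bound for displacements that are not parallel
to an axis.

\section*{Appendix A}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Let $m=\lceil(a+b)/a\rceil$, and note that $1\le a\le b$. By \eqref{eq:test},
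neighbors satisfy $p-k+r\le t\le b$. Since $t$ and $r$ are not both zero, this
gives $a\le t\le b$. Conversely, two nodes on the first axis with $a\le t\le b$
are neighbors.

Give $x$ the color $\lfloor x_1/a\rfloor\bmod m$. Two nodes of the same color
have $t<a$ or $t>(m-1)a\ge b$, so $m$ colors suffice.

Now take any coloring and any $a+b$ consecutive nodes on the first axis. Consider
those of one color, with positions measured from the first of them. Each position
lies in $[0,a)$ or in $(b,a+b)$. Subtracting $b$ from those in the second
interval moves them into $[0,a)$. No two positions collide, because nodes $b$
apart are neighbors. Thus each color occurs at most $a$ times among these $a+b$
nodes, and at least $m$ colors are needed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
By the triangle inequality, any two nodes of $C_d\cup(C_d+\varepsilon e_d)$
satisfy
\[
 r+t\le2\alpha+\varepsilon=k+p,\qquad r\le2\beta+\varepsilon=k-p,
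\]
so \eqref{eq:test} holds and the set is a clique. A lattice line parallel to
$e_d$ that meets $C_d$ does so in an interval centered at $x_d=0$. There are
therefore $|C_{d-1}|$ such lines, and the translate adds $\varepsilon$ nodes to
each.
\end{proof}

This completes the proof of \eqref{eq:main}.

\begin{proof}[Proof of Theorem~\ref{thm:size}]
The set $C_d$ and the ball $\|x\|_1\le\beta$ meet the same $L_{d-1}(\beta)$
lattice lines parallel to $e_1$, namely those with $\|x'\|_1\le\beta$. On each,
$C_d$ is given by $|x_1|\le\alpha-\|x'\|_1$ and the ball by
$|x_1|\le\beta-\|x'\|_1$. The difference is $2(\alpha-\beta)=2p$ nodes per line.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:original}]
We claim that every node of $C_d\cup S\cup T$ satisfies
\[
 \|x-\tfrac12e_1\|_1\le\alpha+\tfrac12,\qquad
 \|(x-\tfrac12e_2)'\|_1\le\beta+\tfrac12 .
\]
On $C_d$ this is the triangle inequality. On $S$, the first bound is an equality
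because $x_1\ge1$, and the second follows from $\|x'\|_1=\alpha+1-x_1\le\beta$.
On $T$, the second bound is an equality because $x_2\ge1$, and the first norm is
at most $(p-\frac12)+(\beta+1)=\alpha+\frac12$. Hence any two nodes have
$r+t\le2\alpha+1=k+p$ and $r\le2\beta+1=k-p$, which gives \eqref{eq:test}.

The three sets are disjoint, as the values of $\|x\|_1$ and $\|x'\|_1$ show. The
set $S$ has one node for each $x'$ of norm at most $\beta$. The set $T$ has $2p$
nodes for each $[x_3,\ldots,x_d]$ of norm at most $\beta$. By
Theorem~\ref{thm:size},
$|S|+|T|=L_{d-1}(\beta)+2p\,L_{d-2}(\beta)=|C_{d-1}|$.
\end{proof}

\end{document}
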